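\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\intercal}

\begin{document}
\title{A One-Step Covariance Proof of LQ-Consistency for Nondegenerate Control Loops on a Contention-based Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear Gaussian control loop that shares a collision channel with other users, where the availability of the channel is independent of the loop. Balaghiinaloo, Antunes, Mamduhi and Hirche showed that their combined event-triggered policy has a lower average quadratic cost than purely stochastic transmission with the same triggering probabilities, provided the latter is mean square stable. We give a short, self-contained proof. Given the availability of the channel, the error covariances of the two policies obey the same linear recursion, except for one positive semidefinite term in favor of the event-triggered policy. The non-strict inequality follows for every sequence of triggering probabilities. It is strict if these probabilities stay away from zero and one, the channel is free a positive fraction of the time, and the LQG controller reacts to its measurements. The original statement leaves such conditions implicit. For constant probabilities we show that they are also necessary.
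\end{abstract}

\section{Introduction}
An event-triggered scheduler tries to spend its transmissions at the times when the controller most needs them. On a contention-based network it is not obvious that this pays off, because the packets lost in collisions are then also the important ones. The natural benchmark is the purely stochastic transmission (PST) policy, which attempts a transmission at time $k$ with a prescribed probability $p_k$, whatever the state. Balaghiinaloo, Antunes, Mamduhi and Hirche~\cite{BAMH} designed a combined event-triggered transmission (CETT) policy with the same attempt probabilities. Their main result~\cite[Theorem~3]{BAMH} is that this policy is \emph{LQ-consistent}: its average quadratic cost is strictly below that of a mean square stable PST loop.

\textit{Contributions:} We prove this theorem by comparing two covariance recursions. Let $\delta_k$ indicate an attempt and $\rho_k$ a free channel. The error $e_k$ between the local and remote estimates survives slot $k$ with the factor
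\begin{equation}\label{eq:split}
1-\rho_k\delta_k=(1-\rho_kp_k)-\rho_k(\delta_k-p_k).
\end{equation}
Multiply by $e_ke_k^\T$ and average, holding the availability sequence fixed. The first term gives the PST recursion. The second involves the covariance between $\delta_k$ and $e_ke_k^\T$, which is zero for PST and positive semidefinite for CETT. This orders the error covariances at every time, and hence the costs. The effect of a collision is never computed: in a busy slot, \eqref{eq:split} equals one whatever the scheduler does.

The proof allows output feedback in any dimension, time-varying triggering probabilities, and availability that is correlated in time. It needs the availability to be independent of the loop, which follows from the hypothesis of~\cite{BAMH}. One qualification is unavoidable. Strict inequality is false in degenerate cases, such as $p_k\equiv1$, that the printed statement does not exclude. We prove the non-strict inequality without exclusions, and the strict one under nondegeneracy conditions that are necessary and sufficient for constant probabilities.

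\textit{Related work:} The only earlier argument known to us is that of~\cite{BAMH}, whose conference precursor is~\cite{CDC}. We refer throughout to the arXiv version. It splits time into epochs between deliveries, applies Wald's identity, and argues by induction on the epoch length, with a table of cases for the first slot. It also needs the two-Gaussian density of the error after a collision, and an auxiliary proposition that propagates the error over all possible times of the first collision. None of these steps is needed here.

The remaining ingredients are known. Triggers that preserve Gaussianity come from Han \emph{et al.}~\cite{Han15}. The Gaussian calculation we use, including the singular case, appears in~\cite[Lemma~2]{Han17}, and in the present setting in~\cite[Lemma~2]{BAMH}. Such triggers were compared with periodic control in~\cite{Brunner,Yu}, and exact costs on a lossless channel were derived in~\cite{Demirel}. The reduction of the cost to the estimation error and the optimality of certainty equivalence are standard~\cite{Molin,Demirel}, as is the covariance recursion for Bernoulli losses~\cite{Schenato}. Our contribution is the comparison based on~\eqref{eq:split}. We reprove the other facts, and quote only textbook properties of the Riccati equation and the Kalman filter.

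\textit{Organization:} Section~\ref{sec:setting} describes the loop and the two schedulers. Sections~\ref{sec:control} and~\ref{sec:trigger} each give one lemma, on the cost and on the trigger. Section~\ref{sec:main} states the theorem, Section~\ref{sec:example} evaluates an example, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:main}--\ref{app:trigger} contain the whole comparison. Appendices~\ref{app:opt} and~\ref{app:ack} verify two facts about the model.

\textit{Notation:} $\N(\mu,X)$ is the Gaussian law with mean $\mu$ and covariance $X$. We write $\succeq$ for the semidefinite order, $X^\dagger$ for the pseudoinverse, $\|x\|_S^2=x^\T Sx$, and $a_{\ell:k}=(a_\ell,\dots,a_k)$.

\section{Problem setting}\label{sec:setting}
We study one loop of the network in~\cite{BAMH} and omit its index. The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
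\end{equation}
where $x_k\in\mathbb{R}^n$. The noises are independent white centered Gaussian sequences with covariances $W\succ0$ and $V\succ0$, independent of $x_0$. The cost is $J=\limsup_{T\to\infty}J_T$, where
\[
J_T=\frac1T\sum_{k=0}^{T-1}\E[x_k^\T Qx_k+u_k^\T Ru_k],
\]
$Q\succeq0$ and $R\succ0$. The pair $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable. Consequently~\cite{AM}, there is $P\succ0$ such that
\begin{equation}\label{eq:riccati}
\begin{gathered}
S=B^\T PB+R,\qquad K=-S^{-1}B^\T PA,\\
Y=K^\T SK,\qquad P=A^\T PA+Q-Y,
\end{gathered}
\end{equation}
and $A+BK$ is Schur stable. The loop is \emph{mean square stable} (MSS) if $\sup_k\E|x_k|^2<\infty$.

\subsection{Assumptions on the network}
In slot $k\geq1$ the scheduler either attempts a transmission ($\delta_k=1$) or stays silent ($\delta_k=0$). We set $\rho_k=1$ if all other users are silent and $\rho_k=0$ otherwise, and put $q_k=\E[\rho_k]$. A packet is delivered, and acknowledged within the slot, exactly when $\sigma_k:=\rho_k\delta_k=1$.

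The scheduler randomizes with independent uniform variables $a_k\in(0,1)$, independent of $(x_0,w,v)$. We call $(x_0,w,v,a)$ the \emph{primitive variables} of the loop. Those of different loops are mutually independent.

\begin{assumption}\label{ass}
The sequence $\rho=(\rho_k)_{k\geq1}$ is independent of the primitive variables of the loop, and its law does not depend on which scheduler the loop uses. \hfill$\Box$
\end{assumption}

The hypothesis in~\cite{BAMH} is that all schedulers are \emph{admissible}, meaning that their decisions are functions of the primitive variables of their own loops. Then $\rho$ is a function of the primitive variables of the other loops, so Assumption~\ref{ass} holds. Proposition~\ref{prop:ack} shows that it also holds when other users run CETT, which reacts to acknowledgments.

\subsection{Information structure}
The sensor runs the stationary Kalman filter
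\[
\begin{aligned}
\hat x_k&=A\hat x_{k-1}+Bu_{k-1}+\nu_k,\\
\nu_k&=L\big(y_k-C(A\hat x_{k-1}+Bu_{k-1})\big),
\end{aligned}
\]
where $L=\bar\Theta C^\T\Sigma^{-1}$, $\Sigma=C\bar\Theta C^\T+V$, $\bar\Theta=A\Theta A^\T+W$, $\Theta=\bar\Theta-\Phi$ and $\Phi=L\Sigma L^\T$. Note that $\Phi\neq0$, since $C\neq0$ and $\bar\Theta\succ0$. As in~\cite{BAMH}, the filter starts in steady state: $x_0\sim\N(\hat x_0,\Theta)$, with $\hat x_0$ known at both ends. Time $0$ therefore counts as a delivery, and we set $\delta_0=\rho_0=1$.

We use the following properties of the filter~\cite{AM}. The variables $\nu_k$ and $\hat e_k:=x_k-\hat x_k$ are functions of $x_0$ and the noises alone. The $\nu_k$ are independent with law $\N(0,\Phi)$, and $\hat e_k\sim\N(0,\Theta)$ is independent of $\nu_{1:k}$.

A packet sent at time $k$ carries $\hat x_k$. The controller's information $\mathsf{H}_k$ consists of $\sigma_{0:k}$ and the packets received so far. With both schedulers it applies
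\begin{equation}\label{eq:controller}
u_k=K\bar x_k,\quad
\bar x_k=\begin{cases}\hat x_k,&\sigma_k=1,\\
A\bar x_{k-1}+Bu_{k-1},&\sigma_k=0.\end{cases}
\end{equation}
The differences between the two estimates before and after slot $k$ are $e_k=\hat x_k-A\bar x_{k-1}-Bu_{k-1}$ and $z_k=\hat x_k-\bar x_k$. Whatever the inputs, they satisfy
\begin{equation}\label{eq:error}
e_k=Az_{k-1}+\nu_k,\quad z_k=(1-\rho_k\delta_k)e_k,\quad z_0=0.
\end{equation}

\subsection{Scheduling policies}
Fix a sequence of triggering probabilities $p_k\in[0,1]$. Let $\chi_k=1$ if the most recent attempt before time $k$ was delivered, and $\chi_k=0$ if it collided.

\begin{definition}[PST]
Set $\delta_k=1$ if and only if $a_k>1-p_k$. \hfill$\Box$
\end{definition}

\begin{definition}[CETT~\cite{BAMH}]
If $\chi_k=0$, use the PST rule and put $\Psi_k=0$. If $\chi_k=1$, put
\begin{equation}\label{eq:Psi}
\Psi_k=\begin{cases}\Phi,&\sigma_{k-1}=1,\\
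\theta_{k-1}A\Psi_{k-1}A^\T+\Phi,&\sigma_{k-1}=0,\end{cases}
\end{equation}
$d_k=\operatorname{rank}\Psi_k$ and $\theta_k=(1-p_k)^{2/d_k}$. Transmit if $p_k=1$. Otherwise let $\lambda_k=\theta_k^{-1}-1$ and set $\delta_k=1$ if and only if
\begin{equation}\label{eq:trigger}
a_k>\exp\big(-\tfrac{\lambda_k}{2}e_k^\T\Psi_k^\dagger e_k\big).
\end{equation}
CETT together with~\eqref{eq:controller} is called the \emph{CETC} policy. \hfill$\Box$
\end{definition}

Rule~\eqref{eq:trigger} compares $\frac12e_k^\T\Psi_k^\dagger e_k$ with the threshold $-\ln(a_k)/\lambda_k$, which is exponential with rate $\lambda_k$. Lemma~\ref{lem:trigger} shows that $\Psi_k$ is the conditional covariance of $e_k$ when $\chi_k=1$. For invertible $\Psi_k$ this is therefore exactly the policy of~\cite{BAMH}. The pseudoinverse and the rank cover the singular case, which arises whenever there are fewer outputs than states.

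\subsection{Problem statement}
Let $J_{ps}$ and $J_\pi$ be the costs of PST and CETT under the controller~\eqref{eq:controller}, with the same sequence $(p_k)$. We want to show that $J_\pi<J_{ps}$ when the PST loop is MSS and the problem is not degenerate.

\section{Control cost and estimation error}\label{sec:control}
The first lemma reduces both cost and stability to the second moments of $z_k$. Put $J_0=\tr(PW)+\tr(Y\Theta)$.

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{ass} and~\eqref{eq:controller}, with either scheduler,
\begin{equation}\label{eq:cost}
J_T=J_0+\frac1T\sum_{k=0}^{T-1}\E[z_k^\T Yz_k]
+\frac{\E\|x_0\|_P^2-\E\|x_T\|_P^2}{T}.
\end{equation}
If $\sup_k\E|z_k|^2<\infty$, the loop is MSS. For PST the converse also holds. \hfill$\Box$
\end{lemma}

The proof is a completion of squares (Appendix~\ref{app:cost}). The next statement confirms that $J_{ps}$ is the \emph{optimal} PST cost. It is known~\cite[Theorems~1 and~2]{BAMH} and plays no part in the comparison.

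\begin{proposition}\label{prop:opt}
Under Assumption~\ref{ass}, with either scheduler, $\bar x_k=\E[x_k|\mathsf{H}_k]$, and~\eqref{eq:controller} minimizes $J$ among all controllers for which $u_k$ is a function of $\mathsf{H}_k$. \hfill$\Box$
\end{proposition}

For completeness, a proof is given in Appendix~\ref{app:opt}.

\section{Correlation between trigger and error}\label{sec:trigger}
The second lemma contains all that we need to know about CETT. Define $\Gamma_k=(1-p_k)(1-\theta_k)\Psi_k$ if $\chi_k=1$, and $\Gamma_k=0$ otherwise.

\begin{lemma}\label{lem:trigger}
Run CETT against a deterministic sequence $\rho$. Conditionally on $\delta_{1:k-1}$, the following hold for every $k\geq1$.
\begin{enumerate}
\item[(a)] If $\chi_k=1$, then $e_k\sim\N(0,\Psi_k)$.
\item[(b)] $\delta_k=1$ with probability $p_k$.
\item[(c)] The mean of $(\delta_k-p_k)e_ke_k^\T$ is $\Gamma_k$, and
\begin{equation}\label{eq:Gamma}
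\Gamma_k\succeq\tfrac1n\,p_k(1-p_k)\chi_k\Phi\succeq0.
\end{equation}
\end{enumerate}
\hfill$\Box$
\end{lemma}

See Appendix~\ref{app:trigger} for the proof. Nothing is claimed about the law of $e_k$ after a collision. There $\delta_k$ is independent of $e_k$, and that is enough.

Part~(b) also shows that other users running CETT do not violate Assumption~\ref{ass}, as we verify in Appendix~\ref{app:ack}.

\begin{proposition}\label{prop:ack}
Assumption~\ref{ass} holds if each of the other schedulers is either admissible or a CETT scheduler. \hfill$\Box$
\end{proposition}

\section{Main results}\label{sec:main}
For $j\geq0$, define $c_j=\tr(YA^j\Phi A^{j\T})$ and
\[
\begin{gathered}
\omega_{k,j}=p_k(1-p_k)\,\E\Big[\chi_k\rho_k\prod_{t=k+1}^{k+j}(1-\rho_tp_t)\Big],\\
\omega_j=\liminf_{T\to\infty}\frac1T\sum_{k=1}^{T}\omega_{k,j}.
\end{gathered}
\]
These numbers are nonnegative. By Lemma~\ref{lem:trigger}(b), $\omega_j$ is determined by $(p_k)$ and the law of $\rho$.

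\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $p_k\in[0,1]$ be arbitrary, and suppose that the PST loop is MSS under~\eqref{eq:controller}. Then the CETC loop is MSS, and for every $j\geq0$,
\begin{equation}\label{eq:main}
J_\pi\leq J_{ps}-\frac{c_j\omega_j}{n}\leq J_{ps}<\infty.
\end{equation}
In particular, $J_\pi<J_{ps}$ if the loop is nondegenerate in the following sense:
\begin{enumerate}
\item[(i)] $KA^jL\neq0$ for some $j\geq0$;
\item[(ii)] $\inf_kp_k>0$ and $\sup_kp_k<1$;
\item[(iii)] $\liminf_{T\to\infty}\frac1T\sum_{k=1}^Tq_k>0$.
\end{enumerate}
If $p_k$ and $q_k$ are constant, then (i)--(iii) are also necessary for $J_\pi<J_{ps}$. \hfill$\Box$
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
Condition~(i) says that the LQG controller reacts to its measurements. The standing assumptions do not imply it. For example, the scalar loop with $A=0$ and all other parameters equal to one has $K=0$, so all schedulers have the same cost. The first step of the induction in~\cite{BAMH} tacitly uses $c_0>0$, $0<p_1<1$ and $q_1>0$. For time-varying probabilities, requiring $0<p_k<1$ at each time is not enough. If $\rho_k\equiv1$ and $p_k\to1$, then~\eqref{eq:M} below gives $\E|z_k|^2\to0$ under PST, and so $J_\pi=J_{ps}=J_0$.
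\end{remark}

\begin{remark}
Bound~\eqref{eq:main} gives strict inequality whenever some $c_j\omega_j$ is positive, even if (ii) fails. Moreover, the proof determines the gap exactly: $J_T^{ps}-J_T^\pi=g_T+O(1/T)$, where $g_T\geq0$ is given by~\eqref{eq:D} and~\eqref{eq:gap}. So, under the hypotheses of~\eqref{eq:main}, $J_\pi=J_{ps}$ if and only if $g_T\to0$ along some sequence of horizons on which $J_T^{ps}\to J_{ps}$.
\end{remark}

\section{Numerical example}\label{sec:example}
The recursions in the proof can replace simulation. Take a scalar loop with constant $p\in(0,1)$ and independent $\rho_k$ of mean $q$. Put $\alpha=1-pq$ and $\beta=(1-p)^3$, and assume $\alpha A^2<1$. Lemma~\ref{lem:trigger}, \eqref{eq:Psi} and~\eqref{eq:D} give
\[
\begin{aligned}
\E\chi_{k+1}&=(1-p)\E\chi_k+pq,\\
\E\Psi_{k+1}&=\beta A^2\E\Psi_k+\Phi\,\E\chi_{k+1},\\
\E D_k&=\alpha A^2\E D_{k-1}+q(1-p-\beta)\E\Psi_k.
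\end{aligned}
\]
Passing to the limit here and in~\eqref{eq:M}, we obtain
\[
J_{ps}=J_0+\frac{\alpha Y\Phi}{1-\alpha A^2},\quad
J_{ps}-J_\pi=\frac{q^2(1-p-\beta)Y\Phi}{(1-\alpha A^2)(1-\beta A^2)}.
\]
The example simulated in~\cite{BAMH} has $A=0.9$, $B=W=Q=1$, $C=V=1.5$ and $R=0.1$, so $J_0\approx1.4304$ and $Y\Phi\approx0.7282$. For $p=1/2$ and $q=1$, the cost falls from $2.042$ to $1.532$. For $p=q=1/2$, it falls from $2.822$ to $2.628$.

\section{Conclusion}\label{sec:conclusion}
When the availability of the channel is independent of the loop, the advantage of CETT over PST comes from a single fact: its attempts are positively correlated with the squared error. This orders the error covariances at every time. For a mean square stable PST loop it also orders the average costs, strictly so under conditions (i)--(iii).

\appendix
\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
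\textit{Covariances.} By Assumption~\ref{ass}, we may condition on $\rho$ and treat it as one deterministic sequence common to both schedulers. Write $\E_\rho$ for this conditional expectation, and put
\[
M_k=\E_\rho[z_kz_k^\T],\qquad G_k=\E_\rho[(\delta_k-p_k)e_ke_k^\T].
\]
By~\eqref{eq:error}, $z_kz_k^\T=(1-\rho_k\delta_k)e_ke_k^\T$ and $\E_\rho[e_ke_k^\T]=AM_{k-1}A^\T+\Phi$. Hence~\eqref{eq:split} gives, for either scheduler,
\begin{equation}\label{eq:M}
M_k=(1-\rho_kp_k)(AM_{k-1}A^\T+\Phi)-\rho_kG_k.
\end{equation}
For PST, $G_k=0$ because $\delta_k$ is independent of $e_k$. For CETT, $G_k=\E_\rho\Gamma_k$ by Lemma~\ref{lem:trigger}. The difference $D_k=M_k^{ps}-M_k^\pi$ therefore satisfies $D_0=0$ and
\begin{equation}\label{eq:D}
D_k=(1-\rho_kp_k)AD_{k-1}A^\T+\rho_k\E_\rho\Gamma_k.
\end{equation}
Since $\Gamma_k\succeq0$, we get $D_k\succeq0$ for all $k$.

\textit{Costs.} By Lemma~\ref{lem:cost}, $\E|z_k|^2$ is bounded under PST. Since $D_k\succeq0$, it is bounded under CETT as well. Thus both loops are MSS, both costs are finite, and~\eqref{eq:cost} yields
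\begin{equation}\label{eq:gap}
\begin{gathered}
J_T^{ps}-J_T^\pi=g_T+O(1/T),\\
g_T:=\frac1T\sum_{k=0}^{T-1}\E\tr(YD_k)\geq0.
\end{gathered}
\end{equation}
Hence $J_{ps}\geq J_\pi+\liminf_Tg_T$. Keeping one term in the iteration of~\eqref{eq:D},
\[
D_{k+j}\succeq\rho_k\prod_{t=k+1}^{k+j}(1-\rho_tp_t)\,A^j(\E_\rho\Gamma_k)A^{j\T}.
\]
By~\eqref{eq:Gamma}, $\E\tr(YD_{k+j})\geq c_j\omega_{k,j}/n$. Averaging over $k$ proves~\eqref{eq:main}.

\textit{Strictness.} The number $c_j$ is the squared Frobenius norm of $S^{1/2}KA^jL\Sigma^{1/2}$, so (i) gives some $c_j>0$. By (ii), all $p_k$ lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, and so $\omega_{k,j}\geq\varepsilon^{j+2}\E[\chi_k\rho_k]$.

Fix $\rho$ and an integer $h\geq1$. Let $k$ be a free slot whose preceding free slot $\ell$ satisfies $k-\ell\leq h$. An attempt at $\ell$ followed by silence up to $k-1$ gives $\chi_k=1$, and by Lemma~\ref{lem:trigger}(b) this has probability at least $\varepsilon^h$. At most $T/h$ of the free slots in $\{1,\dots,T\}$ have $k-\ell>h$. Therefore
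\[
\frac1T\sum_{k=1}^T\E[\chi_k\rho_k]\geq\varepsilon^h\Big(\frac1T\sum_{k=1}^Tq_k-\frac1h\Big).
\]
Taking $h$ large and using (iii), we obtain $\omega_j>0$.

\textit{Necessity.} If (i) fails, then $Kz_k=0$, since $z_k$ is a sum of vectors $A^j\nu_{k-j}$ and each $\nu_t$ lies in the range of $L$. If $p_k\equiv0$, $p_k\equiv1$ or $q_k\equiv0$, then $\rho_k\Gamma_k=0$ and $D_k=0$. In each case $g_T=0$, so $J_\pi=J_{ps}$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
By~\eqref{eq:riccati}, for all $x$ and $u$,
\[
x^\T Qx+u^\T Ru+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2.
\]
Since $w_k$ is independent of $(x_k,u_k)$, summing gives
\begin{multline}\label{eq:square}
TJ_T=T\tr(PW)+\sum_{k=0}^{T-1}\E\|u_k-Kx_k\|_S^2\\
+\E\|x_0\|_P^2-\E\|x_T\|_P^2.
\end{multline}
Under~\eqref{eq:controller}, $u_k-Kx_k=-K(\hat e_k+z_k)$. The vector $z_k$ is a function of $(\rho,a,\nu_{1:k})$ and is thus independent of $\hat e_k$. This proves~\eqref{eq:cost}.

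Next, $x_{k+1}=(A+BK)x_k-BK(\hat e_k+z_k)+w_k$ with $A+BK$ Schur stable, so a bound on $\E|z_k|^2$ implies MSS. Conversely, under PST the sequence $\sigma$ is independent of $(x_0,w,v)$. Given $\sigma$, the estimate $\bar x_k$ depends only on the $\nu_t$ up to the last delivery, while $z_k$ is linear in the later ones. The three terms of $x_k=\bar x_k+z_k+\hat e_k$ are therefore orthogonal, and $\E|z_k|^2\leq\E|x_k|^2$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:trigger}}\label{app:trigger}
If $\chi_k=0$ or $p_k=1$, the decision ignores $e_k$, so (b) and the value of the mean in (c) are immediate.

Otherwise, assume (a) at time $k$ and drop the time index. Write $e=H\xi$, where $H$ has $d$ columns, $HH^\T=\Psi$ and $\xi\sim\N(0,I_d)$. Then $e^\T\Psi^\dagger e=|\xi|^2$. If $\varphi_s$ denotes the density of $\N(0,sI_d)$, then
\[
\exp(-\lambda|\xi|^2/2)\,\varphi_1(\xi)=\theta^{d/2}\varphi_\theta(\xi)=(1-p)\varphi_\theta(\xi).
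\]
So silence has probability $1-p$, and given silence $e\sim\N(0,\theta\Psi)$. This proves (b). Since $\delta-p=(1-p)-(1-\delta)$, the mean in (c) is $(1-p)\Psi-(1-p)\theta\Psi=\Gamma$.

Part (a) now follows by induction, starting from $e_1=\nu_1$. If $\chi_{k+1}=1$, then either $\sigma_k=1$ and $e_{k+1}=\nu_{k+1}$, or $\chi_k=1$, $\delta_k=0$ and $e_{k+1}=Ae_k+\nu_{k+1}$. These are the two cases of~\eqref{eq:Psi}.

Finally, when $\chi_k=1$ we have $\Psi_k\succeq\Phi$ and $\theta_k\leq(1-p_k)^{1/n}\leq1-p_k/n$, which gives~\eqref{eq:Gamma}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
We use the usual symmetry argument. On the event that the last delivery up to time $k$ is at $\ell$, the information $\mathsf{H}_k$ is a function of $(\rho,a,\nu_{1:\ell})$. Both triggering rules are even in the error. Changing the sign of $\nu_{\ell+1:k}$ thus preserves this event and the joint law, and changes the sign of $z_k$. Hence $\E[z_k|\mathsf{H}_k]=0$. Also, $\hat e_k$ is independent of $(z_k,\mathsf{H}_k)$, so $\E[x_k|\mathsf{H}_k]=\bar x_k$.

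Put $b_T=TJ_0+\sum_{k<T}\E[z_k^\T Yz_k]$, which is nondecreasing and does not depend on the controller. By~\eqref{eq:cost}, the cost of~\eqref{eq:controller} is at most $\limsup_Tb_T/T$. Take any controller of finite cost. By orthogonality, $\E\|u_k-Kx_k\|_S^2\geq\tr(Y\Theta)+\E[z_k^\T Yz_k]$, so~\eqref{eq:square} gives
\[
TJ_T\geq b_T-\E\|x_T\|_P^2.
\]
Choose $F$ with $A-FQ^{1/2}$ Schur stable. Finite cost and
\[
x_{k+1}=(A-FQ^{1/2})x_k+FQ^{1/2}x_k+Bu_k+w_k
\]
imply $\sum_{k<T}\E|x_k|^2=O(T)$. Hence some integer $T'\in[T,T+\sqrt T]$ has $\E|x_{T'}|^2=O(\sqrt T)$. Then $T'J_{T'}\geq b_T-O(\sqrt T)$, and so $J\geq\limsup_Tb_T/T$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:ack}}\label{app:ack}
The argument is the rectangle property of communication protocols~\cite{KN}. Give our loop the index $1$ and fix a horizon. If scheduler $i\neq1$ is run against a deterministic availability sequence, the law $\mu_i$ of its decisions does not depend on that sequence. This holds by definition for an admissible scheduler, and by Lemma~\ref{lem:trigger}(b) for CETT.

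Fix a binary array $s=(s^i_k)$ of decisions for all users, and compute the availability sequences that it induces. Let $E_i$ be the event that scheduler $i$, run against its induced sequence, outputs $s^i$. A decision at time $k$ uses only earlier availabilities. By induction on $k$, the network therefore produces $s$ exactly when all the $E_i$ occur.

Each $E_i$ involves only the primitive variables of loop $i$. So, for any event $U$ determined by those of loop~$1$,
\[
\Prob(U,\ \text{the decisions are }s)=\Prob(U\cap E_1)\prod_{i\neq1}\mu_i(s^i).
\]
The sequence induced for loop~$1$ does not depend on $s^1$, so the events $E_1$ form a partition as $s^1$ varies. Summing over $s^1$ gives $\Prob(U)\prod_{i\neq1}\mu_i(s^i)$. The decisions of the other users, and with them $\rho$, are thus independent of the primitive variables of loop~$1$, and their law does not depend on its scheduler. \hfill$\blacksquare$

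\end{document}
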